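# Width of the energy bands of a chaotic crystal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of energies covered by a single level is determined for a Hamiltonian that depends on $d$ parameters, such as the Bloch Hamiltonian of a crystal with random hopping between large unit cells. The Hamiltonian is the sum of a fixed matrix and a Gaussian random matrix of the same symmetry class $\beta=1,2,4$, which varies smoothly and non-degenerately with the parameters, at constant variance. At a regular bulk energy, with level spacing $\Delta$ and large dimensionless conductance $g$, the width of a band is proved to be $(2/\pi)\sqrt{d/\beta}\,[\ln g-(3/2d)\ln\ln g]\,\Delta$. The error is of order $\Delta$ in probability, uniformly in the size of the matrix. The same law gives the number of bands that cross the Fermi level. The fraction of the Brillouin zone in which the outer bands are occupied is shown to be a power of $g$, and the exponent is computed.

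## I. Introduction

The subject of this paper is the distance that one energy level travels when a Hamiltonian $H(X)$ is varied over a $d$-dimensional range of parameters. In a crystal, $X$ is the Bloch wave vector, the level $E_n(X)$ is a band, and the distance is the band width $\max_XE_n-\min_XE_n$.

Two scales enter: the mean level spacing $\Delta$, and the Thouless energy $g\Delta$, which measures the mean-square level velocity [1,2]. For $g\gg1$ a level meets its neighbours after a parameter change of order $g^{-1/2}$, and then passes through a large number of avoided crossings. Extrapolation of the velocity would give a width of order $\sqrt g\,\Delta$. Confinement between fixed neighbours would give a width of order $\Delta$. We shall see that the answer lies between the two.

The problem is suggested by the work of Beenakker and Rejaei [3]. To describe the dispersion relation of a crystal they extended Dyson's Brownian-motion model [4] to several parameters, and they recovered the correlation functions of Simons and Altshuler [2]. Let $\mathcal N(E,X)$ be the number of levels up to energy $E$. Their density correlator, integrated twice over energy, gives
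$$
\operatorname{cov}[\mathcal N(E,X),\mathcal N(E,X')]\simeq-\frac{2}{\pi^2\beta}\ln|X-X'|+\text{const},\qquad g^{-1/2}\ll|X-X'|\ll1. \tag{1.1}
$$
A band is thus a logarithmically rough surface in every dimension. The change of sign of their velocity correlator at $d=2$ is that of the Laplacian of this logarithm.

A covariance does not determine a band width. The band edges are set by fluctuations whose probability is a power of $1/g$, and every scale contributes to them, down to the scale $\Delta$ on which the spectrum is not Gaussian. We will prove, for Gaussian perturbations of a fixed Hamiltonian and at regular bulk energies, that the edges lie at a distance $(w_g+O(1))\Delta$ on either side of the mean position of the level, where
$$
w_g=\frac1\pi\sqrt{\frac d\beta}\left(\ln g-\frac{3}{2d}\ln\ln g\right). \tag{1.2}
$$
Only the dimension, the symmetry class and the conductance appear in this formula.

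Expansions of this form were predicted by Fyodorov, Hiary and Keating [5] for extremes along the spectrum of one random matrix, and are known to this precision for the circular ensembles [6]. That proof uses a recursion with independent coefficients, for which no counterpart is known in a family of non-commuting matrices. We know of no earlier determination of even the first term of Eq. (1.2).

Section II defines the model and states the results. In Sec. III we use Dyson's fictitious time to resolve the level number into scales. The upper bound is proved in Sec. IV. In Sec. V we show how two parameter values decorrelate, which leads to the lower bound in Sec. VI. Section VII treats the occupied volume of a band. Earlier work is compared with ours in Sec. VIII.

## II. Model and results

Let $\Omega=[0,1]^d$, $d\ge1$, and
$$
H(X)=H_0+\sum_{i=1}^qu_i(X)W_i,\qquad X\in\Omega. \tag{2.1}
$$
All matrices are $N\times N$ and real symmetric ($\beta=1$), complex Hermitian ($\beta=2$) or quaternion Hermitian ($\beta=4$). For $\beta=4$ we use the $2N$-dimensional complex representation, count each Kramers doublet once, and let $\operatorname{tr}$ be half the ordinary trace. We write $\langle A\rangle=N^{-1}\operatorname{tr}A$.

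The matrix $H_0$ is fixed. The $W_i$ are independent, with density proportional to $\exp(-\frac14\beta N\operatorname{tr}W^2)$. This sets the unit of energy, so a weak perturbation corresponds to an $H_0$ with a wide spectrum. We assume that *$u$ is a $C^1$ map from $\Omega$ to the unit sphere of $\mathbb R^q$, whose derivative has rank $d$ at some point.*

An example with $\beta=2$ is the tight-binding crystal
$$
H(X)=H_0+\sum_{\mu=1}^d\left(V_\mu e^{2\pi iX_\mu}+V_\mu^*e^{-2\pi iX_\mu}\right).
$$
Here $H_0$ describes one cell, and the hopping matrices $V_\mu$ have independent complex Gaussian entries of variance $1/(2dN)$.

The mean spectrum is described by the solution with positive imaginary part of
$$
m(\zeta)=\langle(H_0-\zeta-m(\zeta))^{-1}\rangle,\qquad \operatorname{Im}\zeta>0. \tag{2.2}
$$
This is the Stieltjes transform of the free convolution of the spectrum of $H_0$ with the semicircle. It extends continuously to the real axis [7]. For real $E$ we put
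$$
\nu=\operatorname{Im}m(E),\qquad \Delta=\frac{\pi}{N\nu},\qquad g=N\nu^2,\qquad \bar{\mathcal N}(E)=\frac N\pi\int_{-\infty}^E\operatorname{Im}m(E')\,dE'. \tag{2.3}
$$
First-order perturbation theory gives $\mathbb E(\partial_\mu E_n)^2=(2/\pi^2\beta)|\partial_\mu u|^2g\Delta^2$. Hence $g$ is the conductance of Refs. [2,3], up to a constant factor.

Fix $c_0\in(0,\frac12)$. We call $E$ *regular* if $\nu>0$ and
$$
\langle(\operatorname{Im}G_0)^2\rangle\ge c_0,\qquad G_0=(H_0-E-m(E))^{-1}. \tag{2.4}
$$
It suffices that at least $4c_0g$ levels of $H_0$ lie within a distance $\nu=g\Delta/\pi$ of $E+\operatorname{Re}m(E)$. For $H_0=0$ the regular energies are $|E|\le2\sqrt{1-c_0}$, and $g$ is of order $N$. In general $g$ may be arbitrarily small compared with $N$.

**Theorem 1.** *For every $p>0$ there are constants $K$ and $g_0$, depending only on $p,\beta,u,c_0$, with the following property. For any $N$, any $H_0$, and any regular $E$ with $g\ge g_0$, with probability at least $1-p$,*
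$$
\Big|\max_X\mathcal N(E,X)-\bar{\mathcal N}(E)-w_g\Big|\le K,\qquad
\Big|\min_X\mathcal N(E,X)-\bar{\mathcal N}(E)+w_g\Big|\le K. \tag{2.5}
$$
*If $\bar{\mathcal N}(E)$ is an integer $n$, then with probability at least $1-p$,*
$$
\Big|\max_XE_n(X)-E-w_g\Delta\Big|\le K\Delta,\qquad
\Big|\min_XE_n(X)-E+w_g\Delta\Big|\le K\Delta. \tag{2.6}
$$

The band width in units of $\Delta$, and the number of bands that cross a given Fermi level, are therefore both $2w_g+O(1)$. The second result describes how much of the zone these bands occupy.

**Theorem 2.** *Fix $0<\alpha<\pi^{-1}\sqrt{d/\beta}$. As $g\to\infty$, uniformly in $N$, $H_0$ and regular $E$,*
$$
\operatorname{vol}\{X:\mathcal N(E,X)\ge\bar{\mathcal N}(E)+\alpha\ln g\}=g^{-\pi^2\beta\alpha^2/2+o(1)}, \tag{2.7}
$$
*where $o(1)$ tends to zero in probability.*

Below, $C$ and $c$ are positive constants that depend only on $\beta,u,c_0$, unless we say otherwise. The conductance is always taken sufficiently large.

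## III. Brownian-motion model

### A. Fictitious time

Put $m_0(z)=\langle(H_0-z)^{-1}\rangle$. The function $\omega(\zeta)=\zeta+m(\zeta)$ inverts $z\mapsto z-m_0(z)$. The imaginary part of Eq. (2.2) gives $\langle G_0G_0^*\rangle=1$, so that
$$
\operatorname{Re}\big(1-\langle G_0^2\rangle\big)=2\langle(\operatorname{Im}G_0)^2\rangle\ge2c_0. \tag{3.1}
$$
Within a distance $\nu/2$ of $\omega(E)$ one has $\langle|H_0-z|^{-3}\rangle\le C/\nu$. By the inverse function theorem, $\omega$ continues analytically to $|\zeta-E|\le c\nu$, with $|\omega'|\le C$.

For $|x|\le cg$ the energy $E+x\Delta$ is therefore regular with constant $c_0/2$. Its conductance is $g+O(x)$, and
$$
\bar{\mathcal N}(E+x\Delta)=\bar{\mathcal N}(E)+x+O(x^2/g).
$$
Since $E_n(X)\le E'$ if and only if $\mathcal N(E',X)\ge n$, Eq. (2.6) follows from Eq. (2.5) at energies $E\pm(w_g+O(1))\Delta$. The two parts of Eq. (2.5) are exchanged by $H\to-H$, and our estimates hold whether or not levels exactly at $E$ are counted. So only $\max_X\mathcal N$ needs to be studied.

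Let $T=\lfloor\ln g\rfloor-T_0$, where $T_0$ is a large fixed integer, and let $t_*=1-e^{-T}$. By continuity there is an $\eta$ of order $\nu e^{-T}$ such that $(e^T-1)\eta=\operatorname{Im}m(E+i\eta)$. We multiply all energies by $\sqrt{t_*}$, and call $z_0$ the rescaled value of $\omega(E+i\eta)$.

From now on $G_0=(H_0-z_0)^{-1}$, $m=\langle G_0\rangle$ and $\nu=\operatorname{Im}m$, with $g$ and $\Delta$ as in Eq. (2.3). The choice of $\eta$ gives
$$
\operatorname{Im}z_0=\nu,\qquad\operatorname{Re}(z_0-t_*m)=E.
$$
The quantities $g$, $\Delta$ and $c_0$ have changed by factors $1+O(e^{-T})$, which is immaterial.

Let $W_i(t)$ be independent matrix Brownian motions, with $W_i(1)$ distributed as $W_i$. Define
$$
H_t(X)=H_0+\sum_iu_i(X)W_i(t),\qquad z_t=z_0-tm,\qquad G=(H_t(X)-z_t)^{-1}. \tag{3.2}
$$
The field (2.1) is $H_{t_*}$. At each $X$ the levels of $H_t$ perform Dyson's Brownian motion. We use the logarithmic time
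$$
s=-\ln(1-t)\in[0,T],\qquad\ell_s=ge^{-s},\qquad\ell_*=\ell_T.
$$
Since $\operatorname{Im}z_t=\nu e^{-s}=\ell_s\Delta/\pi$, the resolvent at time $s$ averages over about $\ell_s$ levels. The final value $\ell_*$ is of order $e^{T_0}$. We write $\mathcal F_s$ for the history up to time $s$, and square brackets for quadratic variation.

### B. Smoothed level number

A prime refers to a second parameter value $X'$, with correlation $\rho=u(X)\cdot u(X')\in[0,1]$. With $\kappa=\langle G_0^2\rangle$, set
$$
\kappa_\rho(t)=\frac{\kappa}{1-\rho t\kappa},\qquad c_t=(1-t)\frac{1-t\kappa}{1-\kappa}.
$$
By Eq. (3.1), $|\kappa_\rho|\le C$ and $|c_t|\le Ce^{-s}$. The deviations from the mean-field values are
$$
\delta=\nu^{-1}(\langle G\rangle-m),\qquad\chi(X,X')=e^{-s}(\langle GG'\rangle-\kappa_\rho). \tag{3.3}
$$

The *error* $\varepsilon_s$ at $X$ is the Euclidean norm of $(\delta,\chi(X,X))$. The error of a pair also includes $\delta'$, $\chi(X',X')$ and $\chi(X,X')$. In both cases $\varepsilon_0=0$. We put
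$$
\Theta_s=\ell_s^a\varepsilon_s,\qquad\tau_A=\inf\{s:\Theta_s\ge A\}.
$$
The exponent is $a=2/5$ for upper bounds and $a=3/4$ for lower bounds. The threshold $A$ takes a few fixed values, and $T_0$ is large in terms of them.

The fluctuation of the level number on the scale $\ell_s$ is measured by
$$
Y_s=-\sqrt\beta\,\operatorname{Im}\Big[\operatorname{tr}\ln(H_t-z_t)-\operatorname{tr}\ln(H_0-z_0)-\tfrac12Nm^2t-\tfrac12gc_t\delta^2\Big]. \tag{3.4}
$$
The last term cancels a drift quadratic in $\delta$. This is what will allow an exponent $a<1/2$.

In the Appendix we derive the following equations, valid as long as $\varepsilon_s\le1$. The symbols $\mathcal M$ and $M$ denote continuous martingales starting at zero.
$$
d\delta=\delta\langle G^2\rangle dt+O(\ell^{-1})ds+d\mathcal M,\qquad d[\mathcal M]\le C\ell^{-2}ds, \tag{3.5}
$$
$$
\begin{aligned}
d(e^s\chi)&=\rho(\langle GG'\rangle+\kappa_\rho)e^s\chi\,dt+e^sO(|\delta|+|\delta'|+\ell^{-1})ds+d\mathcal M,\\
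d[\mathcal M]&\le Ce^{2s}\ell^{-2}ds,
\end{aligned} \tag{3.6}
$$
$$
dY=dM+O(e^{-s}+\varepsilon+\ell\varepsilon^3+\ell^{-1})ds,\qquad d[M]=(1+O(e^{-s}+\varepsilon))ds, \tag{3.7}
$$
$$
d[M,M']=\big(2\rho e^{-s}\langle\operatorname{Im}G\operatorname{Im}G'\rangle+O(\varepsilon)\big)ds. \tag{3.8}
$$
Because $a>1/3$, the error terms in Eq. (3.7) have bounded integrals up to $\tau_A$. Thus
$$
|Y_s-M_s|\le C,\qquad|[M]_s-s|\le C\qquad(s\le\tau_A). \tag{3.9}
$$

To relate $Y_T$ to the level number, let $\sigma$ be any probability measure, with Stieltjes transform $m_\sigma$, and let $z=E+i\eta$. Then
$$
\Big|\sigma(-\infty,E]+\frac1\pi\operatorname{Im}\!\int\ln(x-z)\,d\sigma(x)+\frac\eta\pi\operatorname{Re}m_\sigma(z)\Big|\le\eta\operatorname{Im}m_\sigma(z).
$$
For a point mass this is the inequality $\varphi-\sin\varphi\cos\varphi\le\pi\sin^2\varphi$ on $[0,\pi/2]$, and the general case follows by integration.

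Apply it at $z=z_{t_*}$ to the spectrum of $H_{t_*}(X)$ and to the free convolution. For the latter, the Stieltjes transform at $z_t$ is constantly $m$, and by the Burgers equation the logarithmic integral increases by $\frac12m^2t$ along $z_t$. Subtraction gives
$$
\Big|\mathcal N(E,X)-\bar{\mathcal N}(E)-\frac{Y_T(X)}{\pi\sqrt\beta}\Big|\le C\ell_*\qquad\text{if }\varepsilon_T\le1. \tag{3.10}
$$

### C. Stability

We need the error to stay small even on the rare paths that reach a band edge. Call a measure $\mathbb Q$ *admissible* if $d\mathbb Q/d\mathbb P$ is the stochastic exponential of
$$
\int(\theta\,dM+\theta'dM'),\qquad|\theta|,|\theta'|\le\sqrt d+3.
$$
The coefficients are predictable, and each vanishes once the error at its own point has reached 1. By Girsanov's theorem, a martingale with $d[\mathcal M]\le r^2ds$ acquires a drift $O(r)ds$ under $\mathbb Q$. Equations (3.5) and (3.6) therefore keep their form.

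**Lemma 1.** *There is a constant $C_1\ge1$, independent of $A$, such that for a point or a pair, any admissible $\mathbb Q$, and integers $0\le r\le k<T$,*
$$
\mathbb Q\Big(\varepsilon_s>C_1\varepsilon_r+\tfrac14\ell_s^{-a}\text{ for some }s\in[k,k+1],\ s\le\tau_A\ \Big|\ \mathcal F_r\Big)\le\exp(-c\ell_k^{2-2a}).
$$
*In particular, $\mathbb Q(\tau_1\in[k,k+1])\le\exp(-c\ell_k^{2-2a})$.*

*Proof.* Up to $\tau_A$ we have $\int\varepsilon_s\,ds\le A\ell_*^{-a}/a\le1$. The coefficients of the linear terms in Eqs. (3.5) and (3.6) therefore have bounded integrals over $t$. Gronwall's inequality, applied first to $\delta$ and then to $e^s\chi$, gives
$$
\varepsilon_s\le C_1(\varepsilon_r+\ell_k^{-1}+\mathfrak m).
$$
Here $\mathfrak m$ is the sum of the largest displacements of the martingales between times $r$ and $\min(k+1,\tau_A)$, with those of Eq. (3.6) multiplied by $e^{-k}$. Each has quadratic variation at most $C\ell_k^{-2}$. Hence $\mathbb Q(\mathfrak m>x\mid\mathcal F_r)\le C\exp(-cx^2\ell_k^2)$, and we take $x=c\ell_k^{-a}$. The last assertion is the case $r=0$. ∎

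## IV. Upper bound

In this section $a=2/5$, and constants may depend on $T_0$. Let
$$
v=\sqrt d-\frac{3\ln T}{2\sqrt d\,T},\qquad\text{so that}\qquad\frac{vT}{\pi\sqrt\beta}=w_g+O(1). \tag{4.1}
$$
Since $x^{-1}\ln x$ decreases for $x\ge e$,
$$
e^{(d-v^2)k/2}\asymp T^{3k/2T}\le C(1+k)^{3/2}\qquad(0\le k\le T). \tag{4.2}
$$

### A. Barrier

For $y\ge1$ define
$$
f(x)=10\ln(1+x),\qquad f_s=f(\min(s,T-s)),\qquad h(s)=y+vs+f_s.
$$
At a fixed $X$, let $\mathcal B_k$ be the event that $\tau_2>k$ and $Y_s<h(s)+1$ for all $s\le k$.

**Lemma 2.** *For integers $0\le k\le T$,*
$$
\mathbb E\big[1_{\mathcal B_k}e^{2\sqrt d(Y_k-h(k))}\big]\le\frac{Cye^{-vy}e^{-dk/2}}{(1+\min(k,T-k))^2}.
$$

*Proof.* We use the ballot estimate for a standard Brownian motion below a slowly curved barrier (Ref. [8], and Lemma 3.6 of Ref. [9]). For $k,y\ge1$ and $x\ge0$ it states that
$$
\mathbb P\big(B_\sigma\le y+f(\min(\sigma,k-\sigma))\text{ for }\sigma\le k,\ B_k\ge y-x\big)\le Cy(1+x)^2k^{-3/2}. \tag{4.3}
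$$

Take $\theta=v$ up to time $\min(k,\tau_2)$. Under $\mathbb Q$ we have $M_s-v[M]_s=B_{[M]_s}$ for a Brownian motion $B$. On the event $\mathcal B_k\cap\{Y_k\ge h(k)-x\}$, Eq. (3.9) gives
$$
d\mathbb P/d\mathbb Q\le C\exp[-\tfrac12v^2k-v(y+f_k-x)].
$$
Put $k'=k-C$. On the same event, the subadditivity of $f$ gives
$$
B_\sigma\le y+f_k+C+f(\min(\sigma,k'-\sigma))\quad(\sigma\le k'),\qquad B_{k'}\ge y+f_k-x-C-\zeta.
$$
Here $\zeta$ is the oscillation of $B$ on $[k',k+C]$. It is independent of the earlier path and has Gaussian tails.

By Eq. (4.3), the event has $\mathbb Q$-probability at most $C(y+f_k)(1+x)^2(1+k)^{-3/2}$. This bound is trivial if $k'<1$. By Eq. (4.2), its $\mathbb P$-probability is at most
$$
C(y+f_k)(1+x)^2\exp[-\tfrac12dk-v(y+f_k-x)].
$$
Multiply by $e^{-2\sqrt d\,x}$, sum over integers $x\ge0$, and use $\frac12\le v\le\sqrt d$. ∎

### B. Paths with a large error

On the finest scales the error is large at some points of $\Omega$. We must show that these points do not reach beyond the band edge.

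For real $J$ let $n_J=\lceil\bar{\mathcal N}(E)+J/\pi\sqrt\beta\rceil$. At a fixed $X$ define
$$
\mathcal D_k=\Big\{\tau_2>k,\ \sup_{[k,k+1]}\Theta>\tfrac12,\ E_{n_J}(X)<E+\Delta\Big\}.
$$
The event is empty if $n_J>N$. Choose an integer $L$ with $2C_1e^{-aL}\le\frac14$.

**Lemma 3.** *Let $J\ge0$, $0\le k<T$, $r=\max(k-L,0)$ and $0\le\lambda\le2\sqrt d$. On $\{\tau_2>r\}$,*
$$
\mathbb P(\mathcal D_k\mid\mathcal F_r)\le C\exp\big[-c\ell_k^{6/5}+\lambda(Y_r-J)\big].
$$

*Proof.* By the choice of $L$ we have $C_1\varepsilon_r\le\frac14\ell_s^{-a}$ for $s\ge k$. Lemma 1 bounds the conditional probability of the first two conditions in $\mathcal D_k$ by $\exp(-c\ell_k^{6/5})$.

For the third condition, apply Lemma 1 with $A=2C_1+1$ and use Eq. (3.9). With conditional probability at least $\frac12$, we have $\tau_A>T$ and $Y_T\le Y_r+C\ell_r$. By Eq. (3.10), the final matrix then belongs to the set $\mathcal A$ of matrices $\hat H$ that satisfy $\operatorname{Im}\langle(\hat H-z_{t_*})^{-1}\rangle\le2\nu$ and have at most
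$$
n_0=\bar{\mathcal N}(E)+(Y_r+C\ell_r)/\pi\sqrt\beta
$$
levels up to $E$. The bound on the resolvent implies that $\hat H$ has at most $C(1+x^2)$ levels in $[E,E+x\Delta]$.

Suppose that $\Gamma=n_J-n_0$ exceeds a large constant, and that a matrix $H$ has $E_{n_J}<E+\Delta$. The levels with labels from $n_J-\Gamma/2$ to $n_J$ lie below $E+\Delta$ for $H$. For any $\hat H\in\mathcal A$ they lie above $E+c\sqrt\Gamma\Delta$. The Hoffman–Wielandt inequality gives
$$
\operatorname{tr}(H-\hat H)^2\ge c\Gamma^2\Delta^2.
$$
Given $\mathcal F_r$, the final matrix is Gaussian, with variance at most $2e^{-r}/\beta N\le C\ell_r\Delta^2$ in each orthonormal coordinate. Gaussian concentration around $\mathcal A$ yields, for every value of $\Gamma$,
$$
\mathbb P(E_{n_J}<E+\Delta\mid\mathcal F_r)\le Ce^{-c\max(\Gamma,0)^2/\ell_r}\le e^{C\ell_r+2\lambda(Y_r-J)}.
$$
Combine the two estimates by the Cauchy–Schwarz inequality. The term $C\ell_r\le Ce^L\ell_k$ is absorbed by $c\ell_k^{6/5}$, at the cost of a constant prefactor. ∎

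### C. Maximum over the parameters

Take $J=vT+y+C_2$. By Eq. (3.10) we can choose $C_2$ so that $\Theta_T\le1$ and $Y_T\le h(T)$ imply $\mathcal N(E,X)<n_J$.

Suppose that $\mathcal N(E,X)\ge n_J$ at some $X$. Let $k$ be the largest integer such that $\Theta\le1$ and $Y\le h$ on $[0,k]$ at this point. Then $k<T$, and there are two possibilities:

1. $\Theta\le1$ on $[0,k+1]$, and $Y$ reaches $h$ during $[k,k+1]$.
2. $\Theta$ reaches 1 during $[k,k+1]$.

Define two random Lipschitz functions of $X$ by truncating the following expressions to $[0,1]$:
$$
\Phi_1=\min\Big\{2-\sup_{[0,k+1]}\Theta,\ \ 1+\inf_{[0,k]}(h-Y),\ \ 1+\sup_{[k,k+1]}(Y-h)\Big\},
$$
$$
\Phi_2=\min\Big\{2-\sup_{[0,k]}\Theta,\ \ 1+\inf_{[0,k]}(h-Y),\ \ 2\sup_{[k,k+1]}\Theta-1,\ \ 1+\frac{E-E_{n_J}}{\Delta}\Big\}.
$$
In case $i$ the function $\Phi_i$ takes the value 1.

For almost every $X$, the gradient of $\Phi_i$ vanishes unless $0<\Phi_i<1$. In that range it is the gradient of one entry of the minimum, evaluated at a time $s$ at which the supremum or infimum is attained. The entry and the time can be selected measurably from the path $t\mapsto H_t(X)$, and $\Theta_s\le2$ at that time.

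Since $u\cdot\partial_\mu u=0$, the process $\partial_\mu H_t(X)$ is independent of this path. Given the path, the selected gradient is therefore a centred Gaussian vector. Equation (A3) shows that the variances of $\partial_\mu Y_s$ and $\partial_\mu\Theta_s$ are at most $Ce^s$. The variance of $\partial_\mu E_{n_J}/\Delta$ is at most $Cg\le Ce^T$.

On a cube $Q$ of side $\varrho$, Morrey's inequality reads
$$
\sup_Q\Phi^{d+1}\le C\varrho^{-d}\int_Q\big(\Phi^{d+1}+\varrho^{d+1}|\nabla\Phi|^{d+1}\big)dX.
$$
Divide $\Omega$ into cubes with $\varrho\asymp e^{-k/2}$ for $\Phi_1$, and with $\varrho\asymp e^{-T/2}$ for $\Phi_2$. Taking expectations gives
$$
\mathbb P\Big(\sup_\Omega\Phi_i=1\Big)\le C\varrho^{-d}\,\mathbb P(\Phi_i(X)>0). \tag{4.4}
$$
The probability on the right does not depend on $X$.

If $\Phi_1>0$, then $\mathcal B_k$ holds, and $Y$ exceeds $h-1$ during $[k,k+1]$, before $\tau_2$. Given $\mathcal F_k$, the latter has probability at most $Ce^{2\sqrt d(Y_k-h(k))}$, by Eq. (3.9) and the exponential martingale inequality.

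If $\Phi_2>0$, then $\mathcal B_r\cap\mathcal D_k$ holds. Here we use Lemma 3 with $\lambda=2\sqrt d$, noting that $J\ge h(r)-C$.

Lemma 2 and Eq. (4.4) now give
$$
\mathbb P\Big(\max_X\mathcal N\ge n_J\Big)\le Cye^{-vy}\sum_{k<T}\Big[\frac1{(1+\min(k,T-k))^2}+\ell_k^{d/2}e^{-c\ell_k^{6/5}}\Big]\le Cye^{-vy}. \tag{4.5}
$$
In view of Eq. (4.1), this is the upper bound in Theorem 1.

## V. Parametric decorrelation

We now take $a=3/4$. Constants are again independent of $T_0$.

For a pair of points define $s_b=-\ln(1-\rho)$, and assume that $5\le s_b\le T$. We show that $M$ and $M'$ are nearly uncorrelated after time $s_b$. The estimate must remain valid when $|X-X'|$ is only a large constant times $g^{-1/2}$.

**Lemma 4.** *Let $\tau\le T$ be a stopping time that does not exceed the one-point times $\tau_1(X)$ and $\tau_1(X')$. For any admissible $\mathbb Q$ and any $S'\in[s_b,T]$,*
$$
\mathbb E_{\mathbb Q}\exp\Big((\sqrt d+3)^2\int_{S'}^{\max(S',\tau)}|d[M,M']|\Big)\le\exp\big(Ce^{-c(S'-s_b)}+C\ell_*^{-3/4}\big).
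$$

*Proof.* All processes are stopped at $\tau$. We follow the squared distance between the two resolvents,
$$
\xi=\tfrac12e^{-s}\langle(G-G')(G-G')^*\rangle.
$$
It starts at zero and is bounded by a constant. In the Appendix we show that, under $\mathbb Q$,
$$
\begin{aligned}
d\xi&\ge\big[(1-\rho)(1-\xi)^2+\xi(1-\xi)-C\ell^{-3/4}(1-\rho+\sqrt\xi)\big]ds+d\mathcal M,\\
d[\mathcal M]&\le C\xi\ell^{-2}ds.
\end{aligned} \tag{5.1}
$$
The factors of $\xi$ in the error terms prevent an accumulation of errors over the many scales before $s_b$.

*Growth of $\xi$.* Put $s_1=s_b-3\ge2$, $\ell_b=\ell_{s_b}$ and $x_s=\ell_s\xi_s$. When $s\le s_1$ and $x_s\le\ell_b$, we have $\xi_s\le e^{s-s_b}<0.05$. Equation (5.1) then gives
$$
dx\ge\big(0.85\,\ell_be^{-s}-\ell_be^{s-s_b}-C\ell_s^{-1/4}\ell_b^{1/2}\big)ds+\ell_s\,d\mathcal M.
$$
The first term integrates over $[0,s_1]$ to at least $0.7\ell_b$. The two negative terms integrate to at most $0.05\ell_b+C\ell_b^{1/4}\le0.1\ell_b$.

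The martingale $\int1_{\{x\le\ell_b\}}\ell_s\,d\mathcal M$ has quadratic variation at most $C$ on $[0,s_1]$. Except with probability $2e^{-c\ell_b^2}$, it stays within $0.05\ell_b$ of zero. Integrate from the last time at which $x=\ell_b$, or from zero if there is no such time. Unless $x_{s_1}$ already exceeds $\ell_b$, this gives $x_{s_1}\ge\ell_b/2$. In either case
$$
\xi_{s_1}\ge c_1=\tfrac12e^{-3}. \tag{5.2}
$$

*Approach to saturation.* Suppose that $|\mathcal M_s-\mathcal M_{s_1}|\le\ell_s^{-3/4}$ for $s\ge s_1$. The probability that this first fails in $[k,k+1]$ is at most $2\exp(-c\ell_k^{1/2})$.

Whenever $c_1/2\le\xi\le1$, Eq. (5.1) implies
$$
d(1-\xi)\le\big[-\tfrac12c_1(1-\xi)+C\ell^{-3/4}\big]ds-d\mathcal M.
$$
Integrate from $s_1$, or from the last time at which $\xi=1$, and integrate the martingale term by parts. The result is
$$
1-\xi_s\le(1-c_1)e^{-c_1(s-s_1)/2}+C\ell_s^{-3/4}. \tag{5.3}
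$$
For large $T_0$ this keeps $\xi$ above $c_1/2$, so the estimate persists.

*The covariation.* Since $\operatorname{Im}G$ and $\operatorname{Im}G'$ are positive matrices,
$$
0\le2\langle\operatorname{Im}G\operatorname{Im}G'\rangle=\operatorname{Re}\langle GG'^*\rangle-\operatorname{Re}\langle GG'\rangle.
$$
Up to the time $\tau_1$ of the pair, Eq. (3.8) therefore gives
$$
|d[M,M']|\le(1-\xi+Ce^{-s}+C\ell^{-3/4})\,ds.
$$
By Eq. (5.3), its integral from $S'$ is at most $Ce^{-c(S'-s_b)}+C\ell_*^{-3/4}$.

We have excluded three exceptional events: the pair may reach its time $\tau_1$, or one of the two martingale bounds may fail. Assign the time $s_1$ to a failure of the first martingale bound. By Lemma 1 and the estimates above, the first exception falls in $[k,k+1]$ with probability at most $C\exp(-c\ell_k^{1/2})$.

After an exception we use $|d[M,M']|\le C\,ds$, which costs a factor $e^{C(T-k)}\le\ell_k^C$. The lemma follows because $\sum_k\ell_k^C\exp(-c\ell_k^{1/2})\le C\ell_*^{-3/4}$. ∎

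## VI. Lower bound

We construct a non-negative weight that vanishes unless $Y_T(X)$ is at least $vT-O(1)$. We then show that its average over $X$ is close to 1. Fix $p>0$. Large constants will be chosen in this order: first $D$, then $S$ and $T_0$, and finally $K_0$.

### A. Choice of the weight

For $s\ge S$ define
$$
\sigma_s=[M]_s-[M]_S,\qquad R_s=D+v\sigma_s-(M_s-M_S),\qquad T_1=T-S+1.
$$
By Eq. (3.7), $|\sigma_s-(s-S)|\le1$ up to $\tau_1$, if $S$ and $T_0$ are large. We say that $X$ *survives* if the following conditions hold up to time $T$:

1. $\Theta_s<1$ for all $s$, and $Y_S\ge-K_0$.
2. $R_s>1+f(\min(\sigma_s,T_1-\sigma_s))$ for $s\ge S$.
3. $R_s<D^2$ whenever $\sigma_s\ge T_1-2$.

The process at $X$ is stopped at the first violation. By Eqs. (3.9), (3.10) and (4.1), a surviving point has
$$
\mathcal N(E,X)\ge\bar{\mathcal N}(E)+w_g-K, \tag{6.1}
$$
where $K$ depends on $D,S,T_0,K_0$ but not on $g$.

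Let $\phi(x)=(D^2+|x|^2)^{-2}$ on $\mathbb R^3$. Define $\psi(\sigma,R)=\mathbb E\,\phi(x+B_{T_1-\sigma})$ for $|x|=R$, where $B$ is a three-dimensional Brownian motion. Then $R\psi$ solves the one-dimensional backward heat equation. Moreover,
$$
|\partial_R\psi|\le2\psi,\qquad\psi\le C_D(1+T_1-\sigma)^{-3/2},\qquad\psi(0,D)\ge c_DT^{-3/2}.
$$
The first inequality is inherited from $\phi$, and the other two follow from the heat kernel.

Put $\mathcal Z_s=1$ for $s\le S$, and afterwards
$$
\mathcal Z_s=\frac{R_s\psi(\sigma_s,R_s)}{D\psi(0,D)}\exp\big[v(M_s-M_S)-\tfrac12v^2\sigma_s\big]. \tag{6.2}
$$
Itô's formula gives $d\mathcal Z=\theta\mathcal Z\,dM$, with
$$
\theta=v-R^{-1}-\partial_R\ln\psi,\qquad|\theta|\le\sqrt d+3.
$$
So the stopped process $\mathcal Z$ is the density of an admissible measure $\mathbb Q$. The weight $Z(X)$ is $\mathcal Z_T$ if $X$ survives, and zero otherwise. It is a measurable functional of the path $H_t(X)$.

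### B. First moment

The mean of $Z(X)$ is the $\mathbb Q$-probability of survival. Under $\mathbb Q$, and in the clock $\sigma$, the process $R$ has drift $R^{-1}+\partial_R\ln\psi$. It is thus the modulus of a three-dimensional Brownian motion that starts at distance $D$ and is weighted by $\phi$ at time $T_1$.

As $T_1\to\infty$, the endpoint acquires a density proportional to $\phi$, so its modulus is of order $D$. Given the endpoint, the path is a Brownian bridge. Each half of the bridge, read from its outer end, has a bounded density relative to free Brownian motion.

A three-dimensional Brownian motion started at distance 1 satisfies $\inf_\sigma|B_\sigma|(1+\sigma)^{-1/4}>0$ almost surely [10]. By scaling, conditions 2 and 3 therefore fail with probability at most $p$, if $D$ and then $g$ are large.

By Lemma 1, $\mathbb Q(\tau_1\le T)\le p$ for large $T_0$. By Eq. (3.9), $\mathbb Q(\tau_1>S,\ Y_S<-K_0)\le p$ for large $K_0$. Hence
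$$
\mathbb EZ(X)\ge1-3p. \tag{6.3}
$$

### C. Second moment

The exponent in Eq. (6.2) equals $v(D-R)+\frac12v^2\sigma$. Before the process is stopped, condition 2 and the bounds on $\psi$ give
$$
\mathcal Z_s\le C_D\Big(\frac T{1+T-s}\Big)^{3/2}\frac{e^{v^2(s-S)/2}}{(1+\min(s-S,T-s))^2}.
$$
For large $g$, Eq. (4.2) gives
$$
T^{3/2}e^{(v^2-d)(s-S)/2}\le CT^{3(T-s+S)/2T}\le C(1+T-s)^{3/2}.
$$
Consequently
$$
\mathcal Z_s\le\frac{C_De^{d(s-S)/2}}{(1+\min(s-S,T-s))^2}. \tag{6.4}
$$

By the rank condition on $u$, there is a cube $Q\subset\Omega$ on which $c|X-X'|^2\le1-\rho\le e^{-5}$. The fraction of pairs in $Q\times Q$ with $s_b\ge k$ is at most $Ce^{-dk/2}$.

For such a pair let $S'=\min(T,\max(S,s_b))$, and let $\tau$ be the earlier of the two stopping times. If both points survive, then
$$
Z(X)Z(X')=\mathcal Z'_{S'}\,\frac{d\mathbb Q_2}{d\mathbb P}\,\exp\Big(\int_{S'}^T\theta\theta'\,d[M,M']\Big). \tag{6.5}
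$$
Here $\mathbb Q_2$ is the admissible measure with coefficient $\theta$ on $[S,\tau]$ and coefficient $\theta'$ on $[S',\tau]$. We bound the first factor by Eq. (6.4), and the mean of the last factor by Lemma 4. For $S'=T$ the last factor is 1.

If $s_b\le S/2$, then $S'=S$ and $\mathcal Z'_{S'}=1$. For large $S$ and $T_0$ we obtain $\mathbb EZ(X)Z(X')\le1+p$. All other pairs together contribute to the average over $Q\times Q$ at most
$$
Ce^{-dS/4}+C_D\sum_{S\le k\le T}\frac{e^{-dk/2}\,e^{d(k-S)/2}}{(1+\min(k-S,T-k))^2}\le C_De^{-dS/4}.
$$
This is at most $p$ for large $S$.

Let $\bar Z$ be the average of $Z$ over $Q$. We have shown that $\mathbb E\bar Z^2\le1+2p$. With Eq. (6.3) this gives $\mathbb E(\bar Z-1)^2\le8p$, and so
$$
\mathbb P(\bar Z\ge\tfrac12)\ge1-32p. \tag{6.6}
$$
On this event some point survives, and Eq. (6.1) holds there. Since $p$ was arbitrary, Theorem 1 is proved. ∎

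## VII. Occupied volume of a band

We turn to Theorem 2. In this section $v=\pi\sqrt\beta\,\alpha<\sqrt d$ and $J=v\ln g$.

For the upper bound take $a=2/5$. By Eq. (3.9),
$$
\mathbb E[1_{\{\tau_2>r\}}e^{vY_r}]\le Ce^{v^2r/2}.
$$
If $\mathcal N(E,X)\ge n_J$, then either $\tau_1>T$ and $Y_T\ge J-C$, or one of the events $\mathcal D_k$ occurs. We use Chebyshev's inequality in the first case, and Lemma 3 with $\lambda=v$ in the second. The total probability is at most $Cg^{-v^2/2}$. Integration over $X$ and Markov's inequality give the upper bound in Eq. (2.7).

For the lower bound we repeat Sec. VI with a slope $v'\in(v,\sqrt d)$. We keep only the exponential factor in Eq. (6.2), and replace conditions 2 and 3 by
$$
|M_s-M_S-v'\sigma_s|<D+\sigma_s^{3/4}.
$$
Under $\mathbb Q$, the quantity inside the modulus is a Brownian motion in the clock $\sigma$. Hence Eq. (6.3) holds for large $D$. Before stopping,
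$$
\mathcal Z_s\le C_D\exp\big[\tfrac12v'^2(s-S)+v'(s-S)^{3/4}\big].
$$
Since $v'^2<d$, this implies Eq. (6.4), and therefore Eq. (6.6).

The weight is now at most $g^{v'^2/2+o(1)}$. On the event $\bar Z\ge\frac12$, the surviving points thus fill a volume of at least $g^{-v'^2/2-o(1)}$. They have $Y_T\ge v'T-O(T^{3/4})$, and so belong to the set in Eq. (2.7) for large $g$. Letting $v'$ decrease to $v$ completes the proof. ∎

## VIII. Comparison with earlier work

### A. Parametric correlations

The results of Refs. [2,3] concern densities of levels at two parameter values. Smolyarenko and Simons [11] obtained the statistics of an individual level at two parameter values in the unitary class. The band width involves all parameter values at once, and cannot be read off from either calculation.

A Gaussian field with covariance (1.1), cut off at the distance $g^{-1/2}$, has maximum $w_g+O(1)$ [12]. Theorem 1 shows that the correlator of Beenakker and Rejaei predicts the true band edge with this accuracy. The discreteness of the spectrum and the structure of $H_0$ affect only the bounded term.

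By Eqs. (3.9) and (3.10), the level number at one point of the zone fluctuates by an amount of order $\sqrt{\ln g}$. Its extreme values over the zone fluctuate only by an amount of order one.

### B. Extreme values of random spectra

For extremes along the spectrum of one unitary matrix, the first two terms were found by Arguin, Belius and Bourgade and by Paquette and Zeitouni [13]. Chhaibi, Madaule and Najnudel reached a bounded error [6]. For Hermitian ensembles the leading term is due to Claeys, Fahs, Lambert and Webb and to Bourgade, Lopatto and Zeitouni [14]. Bourgade and Falconet treated the field in energy and Brownian time [15]. These works do not concern smooth parameters.

The closest in method is the work of Cipolloni and Landon [16], who use a matrix flow to expose a branching structure in the characteristic polynomial of a non-Hermitian matrix. Resolvent estimates along characteristics were developed in Ref. [17], and for products of two resolvents in Ref. [18]. The barrier argument is Bramson's [8], and the change of measure to a Bessel process is standard for branching random walks [19].

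Three steps adapt these methods to the present problem. The quadratic term in Eq. (3.4), together with Lemma 3, controls the last scales above $\Delta$. Equation (4.4) deals with the continuum of parameter values. Equation (5.1) gives decorrelation down to a fixed multiple of $g^{-1/2}$.

### C. Conclusion

We have found the width of a band of the Gaussian model (2.1), at regular energies, to within a bounded number of level spacings. It grows logarithmically with the conductance, and the same number of bands crosses the Fermi level. We have not determined the distribution of the bounded remainder. Nor have we treated non-Gaussian hopping, or families whose symmetry class changes across the zone.

For $d=2$, Eq. (1.1) is the covariance of a free field, and the Fermi lines are the steps of an integer-valued height function. For $\beta=2$ a unit step equals the height gap of the level lines of that field [20]. This suggests that long Fermi lines are conformally invariant curves of type SLE$_4$. Our methods do not prove this.

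## Appendix: Derivation of Equations (3.5)–(3.8) and (5.1)

Put $b=2/\beta-1$. Let $A^\#$ be the transpose of $A$ for $\beta=1$ and its dual for $\beta=4$. For $\beta=2$ the terms containing $b$ are absent. The Gaussian increments obey
$$
dH\,A\,dH'=\rho\Big(\langle A\rangle+\frac bNA^\#\Big)dt,\qquad
\operatorname{tr}(A\,dH)\operatorname{tr}(B\,dH')=\frac{2\rho}\beta\langle AB\rangle dt. \tag{A1}
$$
The second formula holds for $A,B$ in the complex span of the symmetry class. For arbitrary $A$, the quadratic variation of $\operatorname{tr}(A\,dH)$ is at most $C\|A\|_2^2dt$, where $\|A\|_2^2=\langle AA^*\rangle$.

Since $dz=-m\,dt$ and $G^\#=G$, Itô's formula gives
$$
dG=-G\,dH\,G+\Big(\nu\delta G^2+\frac bNG^3\Big)dt. \tag{A2}
$$
The identity $GG^*=\operatorname{Im}G/\operatorname{Im}z$ gives, for $|\delta|\le1$,
$$
\|G\|\le e^s/\nu,\qquad\|G\|_2^2=e^s(1+\operatorname{Im}\delta)\le2e^s. \tag{A3}
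$$
Hence the normalized trace of a product of $k\ge2$ resolvents or adjoints is at most $2e^{(k-1)s}\nu^{2-k}$ in modulus. We also use $dt=e^{-s}ds$ and $N\nu^2=e^s\ell$.

The trace of Eq. (A2) is Eq. (3.5). For a product of two resolvents one finds
$$
\begin{aligned}
d\langle GG'\rangle={}&-\langle GG'G\,dH\rangle-\langle G'GG'\,dH'\rangle\\
&+\big[\rho\langle GG'\rangle^2+\nu\delta\langle G^2G'\rangle+\nu\delta'\langle GG'^2\rangle+O(e^{3s}/g)\big]dt.
\end{aligned}
$$
Subtracting $d\kappa_\rho=\rho\kappa_\rho^2dt$ gives Eq. (3.6).

Next,
$$
d\operatorname{tr}\ln(H-z)=\operatorname{tr}(G\,dH)+\tfrac12\big(Nm^2-g\delta^2-b\langle G^2\rangle\big)dt.
$$
The coefficient $c_t$ solves $\dot c_t+2\kappa_1c_t=-1$. Inserting $\langle G^2\rangle=\kappa_1+e^s\chi$ in Eq. (3.5), we obtain
$$
d(\tfrac12gc_t\delta^2)=-\tfrac12g\delta^2dt-\nu c_t\delta\operatorname{tr}(G^2dH)+O(\ell\varepsilon^3+\varepsilon+\ell^{-1})ds.
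$$
The terms $g\delta^2dt$ cancel in Eq. (3.4). What remains is the drift stated in Eq. (3.7), and the martingale
$$
dM=-\sqrt\beta\operatorname{tr}\big[\operatorname{Im}(G+\nu c_t\delta G^2)\,dH\big]. \tag{A4}
$$
Since $\|\nu c_t\delta G^2\|_2\le C\varepsilon e^{s/2}$, Eq. (3.8) follows from Eq. (A1). For $X'=X$ we use
$$
2e^{-s}\langle(\operatorname{Im}G)^2\rangle=1+\operatorname{Im}\delta-e^{-s}\operatorname{Re}\langle G^2\rangle,
$$
which gives $d[M]$.

The derivatives of $Y$, $\delta$ and $\chi(X,X)$ with respect to $X_\mu$ are their martingale increments with $dH$ replaced by $\partial_\mu H$. Their conditional variances are at most $Ce^s$, $Ce^s\ell^{-2}$ and $Ce^s\ell^{-2}$, as used in Sec. IV C.

Finally let $U=G-G'$, so that $\|U\|_2^2=2e^s\xi$, and suppose that $|\delta|,|\delta'|\le\ell^{-3/4}$. Then
$$
d\xi=-\xi\,ds+e^{-s}\operatorname{Re}\langle U^*dU\rangle+\tfrac12e^{-s}\langle dU\,dU^*\rangle.
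$$
By Eqs. (A2) and (A3) and the Cauchy–Schwarz inequality, the middle term has drift $O(\ell^{-3/4}\sqrt\xi)ds$ and quadratic variation at most $C\xi\ell^{-2}ds$. An admissible change of measure adds a drift $O(\ell^{-1}\sqrt\xi)ds$.

In the last term, the part proportional to $b$ consists of three quartic traces with coefficients $1,1,-2\rho$. These traces coincide when $G'=G$. Replacing the factors one at a time bounds this part by $C\ell^{-1}(1-\rho+\sqrt\xi)ds$. The remaining part is
$$
\tfrac12e^{-2s}\big(\langle GG^*\rangle^2+\langle G'G'^*\rangle^2-2\rho\operatorname{Re}[\langle GG'^*\rangle^2]\big)ds\ge\big(k^2-\rho(k-\xi)^2\big)ds.
$$
Here $k=\frac12e^{-s}(\|G\|_2^2+\|G'\|_2^2)=1+O(\ell^{-3/4})$, and we used $e^{-s}\operatorname{Re}\langle GG'^*\rangle=k-\xi$. The identity
$$
-\xi+k^2-\rho(k-\xi)^2=(1-\rho)(k-\xi)^2+\xi(2k-1-\xi)
$$
now gives Eq. (5.1).
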